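# A one-parameter formulation for the closed cone constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** For cone-constrained convex problems in Banach spaces, Boţ and Wanka showed that the closed cone constraint qualification $(CCCQ)$ amounts to strong Lagrange duality for all continuous linear objectives. We prove that equality of the optimal values need not be assumed. $(CCCQ)$ holds if and only if the dual problems with finite value have optimal solutions and the dual value does not drop at the end of any entire curve of objectives. Straight lines suffice when the objectives with finite primal value and those with finite dual value span the same subspace. The proofs rest on a curve selection theorem for adjoint images of weak\* closed convex sets. The curve condition alone characterizes the absence of duality gaps, for all constraint systems on a given Banach space, exactly when that space is reflexive.

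**Key Words.** convex optimization, constraint qualifications, strong duality, conjugate duality, curve selection

**AMS subject classification.** 46N10, 49N15, 90C25

## 1 Introduction

Jeyakumar, Dinh and Lee (cf. [12]) introduced the closed cone constraint qualification $(CCCQ)$ for convex problems with geometric and cone constraints in Banach spaces. It requires a certain cone of dual certificates to be weak\* closed. Boţ and Wanka (cf. Theorem 3.2 in [5]) proved that it holds exactly when, for every continuous linear objective, the Lagrange dual has an optimal solution and the two optimal values agree.

This equivalence has since been extended to other objectives, to locally convex spaces, to data without semicontinuity and to general perturbation functions (cf. [3], [4], [7], [8], [11], [15]). The agreement of the optimal values alone corresponds to weak\* semicontinuity of the dual value as a function of the objective (cf. [13]). Versions for conic linear programs in an algebraic setting appear in [14]. For the related question of when a linear image of a closed convex cone is closed, see [2] and, in finite dimensions, [16].

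In this paper we replace the comparison of primal and dual values by a condition on the dual value along one-parameter families of objectives. Our first formulation uses power series families and does not refer to the primal problem. The second uses straight lines and an inclusion between linear hulls, so it involves no topology on the dual space. The third asks only that the duals of linear-fractional problems be solvable. All three hold in the full setting of [5], with no boundedness or interiority assumption. To our knowledge they are new even in Hilbert spaces.

The underlying fact is that an adjoint image of a weak\* closed convex set can fail to be weak\* closed in only two ways. Either it misses the endpoint of a segment, or an entire curve runs inside it and ends outside its affine hull. We call this curve selection, by analogy with the lemma of real algebraic geometry (cf. [18]), although here the endpoint is not prescribed.

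Section 2 fixes the notation and recalls the known facts we need. Section 3 contains the curve selection theorem. In Section 4 we prove the new formulations and show by examples that their hypotheses are needed. Section 5 treats general conjugate duals, and Section 6 gives some conclusions.

## 2 Notation and preliminary results

All spaces are real. For a subset $W$ of a dual Banach space, $cl(W)$ denotes its weak\* closure, $aff(W)$ its affine hull, $lin(W)$ its linear hull and $icr(W)$ its core relative to $aff(W)$. Closed unit balls are denoted by $\mathbb B$. The *hypograph* of an extended real-valued function $h$ is $hyp(h)=\{(p,\alpha):\alpha\in\mathbb R,\ \alpha\le h(p)\}$. The symbols $h^*$, $epi(h)$, $\delta_C$, $\sigma_C$ and $\Box$ stand for conjugate, epigraph, indicator function, support function and infimal convolution. The dual cone of a cone $N$ is $N^*$.

Besides the Baire, closed graph and closed range theorems, we use three classical results (cf. [17] for the first two and [10] for the third).

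- *Krein–Šmulian.* A convex subset $W$ of the dual of a Banach space is weak\* closed if $W\cap r\mathbb B$ is weak\* closed for every $r>0$.
- *James.* A nonreflexive Banach space carries a continuous linear functional which does not attain its norm.
- *Krein.* Let $N$ be a closed convex cone in a Banach space $X$ which is *normal*, meaning that for some $c>0$ one has $\|x\|\le c\|x+y\|$ for all $x,y\in N$. Then $N^*-N^*=X^*$.

**Definition 2.1** *An entire curve in a Banach space is a map $\gamma(t)=\sum_{j\ge0}t^jc_j$, $t\in\mathbb R$, with $\|c_j\|^{1/j}\to0$. It is affine if $c_j=0$ for $j\ge2$. We say that $\gamma$ escapes from a set $W$ if $\gamma(t)\in W$ for all $t\in[0,1)$ and $\gamma(1)\notin W$.*

As in [5], let $X$ and $Z$ be Banach spaces, $C\subseteq X$ a closed convex set, $S\subseteq Z$ a closed convex cone and $g:X\to Z$ a continuous $S$-convex mapping. We assume that
$$A=\{x\in C:g(x)\in-S\}$$
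is nonempty and call $(Z,S,C,g)$ a *constraint system* on $X$. With $\lambda g(x)=\langle\lambda,g(x)\rangle$, each $p\in X^*$ defines the problems
$$(P^p)\quad\inf_{x\in A}\langle p,x\rangle,\qquad\qquad (D^p_L)\quad\sup_{\lambda\in S^*}\inf_{x\in C}\{\langle p,x\rangle+\lambda g(x)\}.$$
We denote their optimal values by $v(p)$ and $d(p)$. Both functions are concave, $d\le v<+\infty$, and $v$ is weak\* upper semicontinuous. *Strong duality* means that $d(p)=v(p)$ and that the dual supremum is attained. It is automatic when $v(p)=-\infty$.

Consider the convex cones
$$B_P=\{p:v(p)>-\infty\},\qquad B_D=\{p:d(p)>-\infty\},$$
$$H=\{(p,\alpha)\in X^*\times\mathbb R:\ \exists\lambda\in S^*\ \forall x\in C\quad\langle p,x\rangle+\lambda g(x)\ge\alpha\}.$$
The qualification of [12] reads
$$(CCCQ):\quad\bigcup_{\lambda\in S^*}epi((\lambda g)^*)+epi(\delta_C^*)\ \text{ is weak* closed.}$$
The set appearing here equals $-H$, and its closure is $epi(\sigma_A)$ (cf. formula (1) and the proof of Lemma 3.1 in [5]). In our notation,
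$$cl(H)=hyp(v).\tag{1}$$

**Theorem 2.2** (cf. Theorem 3.2 in [5]) *$(CCCQ)$ is equivalent to strong duality between $(P^p)$ and $(D_L^p)$ for all $p\in X^*$, that is, to $H=hyp(v)$.*

We shall work with two conditions on the dual problems. The first is dual attainment:
$$(DA):\quad (D_L^p)\text{ has an optimal solution for every }p\in B_D.$$
The second concerns a curve $p(\cdot)$ in $X^*$. We say that $d$ *does not drop along* $p(\cdot)$ if
$$d(p(1))\ge\liminf_{t\uparrow1}d(p(t)).\tag{2}$$

**Proposition 2.3**

*(a) $H$ is the image of a weak\* closed convex set under an adjoint operator.*

*(b) $aff(H)=aff(hyp(d))=(B_D-B_D)\times\mathbb R$.*

*(c) $H\subseteq hyp(d)$, with equality if and only if $(DA)$ holds.*

*(d) If $d$ does not drop along any entire (respectively affine) curve, then no entire (respectively affine) curve escapes from $hyp(d)$.*

**Proof.** The triples $(p,\alpha,\lambda)\in X^*\times\mathbb R\times S^*$ satisfying the inequalities in the definition of $H$ form a weak\* closed convex set. The projection $(p,\alpha,\lambda)\mapsto(p,\alpha)$ is the adjoint of the inclusion of $X\times\mathbb R$ in $X\times\mathbb R\times Z$. This gives (a).

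The section of $H$ over $p$ is empty if $p\notin B_D$. Otherwise it is $(-\infty,d(p)]$ or $(-\infty,d(p))$, according to whether the dual supremum is attained or not. This gives (b) and (c).

Finally, if $\alpha(t)\le d(p(t))$ on $[0,1)$ and $\alpha(\cdot)$ is continuous, then (2) yields $\alpha(1)\le d(p(1))$. This gives (d). □

## 3 Curve selection for linear images of convex sets

In this section $T:E\to F$ is a continuous linear operator between Banach spaces, $Q\subseteq F^*$ is nonempty, convex and weak\* closed, and
$$W=T^*(Q).$$
Theorem 3.2 and Proposition 3.3 below are invariant under translations, so we may and do assume that $0\in Q$.

The sets $W_n=T^*(Q\cap n\mathbb B)$, $n\ge1$, are convex and weak\* compact. They contain $0$, cover $W$ and satisfy $W_n\subseteq nW_1$. Put $D=W_1-W_1$. Then
$$Y:=aff(W)=lin(W)=\bigcup_{n\ge1}nD.$$
We equip $Y$ with the norm $|\cdot|$ whose closed unit ball is $D$. Since $D$ is bounded, the inclusion $Y\to E^*$ is continuous.

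The space $Y$ is complete. Indeed, a Cauchy sequence $(y_k)$ in $Y$ converges in $E^*$ to some $y$. If $y_k-y_m\in\varepsilon D$ for all large $k$ and $m$, then $y_k-y\in\varepsilon D$ for all large $k$, because $D$ is closed.

The first part of the next lemma adapts the classical convex series technique for generating cones (cf. [10]).

**Lemma 3.1** *Let $V$ be a convex set with $W\subseteq V\subseteq Y$ from which no affine curve escapes.*

*(a) $V$ is closed in $(Y,|\cdot|)$.*

*(b) If some subset of $V$ is bounded in $E^*$ but unbounded in $Y$, then an entire curve $\gamma$ with $\gamma(1)\notin Y$ escapes from $V$.*

**Proof.** (a) Let $y$ belong to the closure of $V$ in $Y$. For $k\ge1$ choose $y_k\in V$ and $a_k,b_k\in W_1$ with
$$y-y_k=4^{-k}(a_k-b_k).$$
The points
$$b=\sum_{j\ge1}2^{-j}b_j,\qquad c_k=2^{-k}a_k+\sum_{j\ne k}2^{-j}b_j$$
belong to the bounded closed convex set $W_1$. Since $c_k-b=2^{-k}(a_k-b_k)$, we have
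$$\frac{y+2^{-k}b}{1+2^{-k}}=\frac{y_k+2^{-k}c_k}{1+2^{-k}}\in V\qquad\text{for all }k.$$
By convexity, $(1-t)b+ty\in V$ for all $t\in[0,1)$. This affine curve does not escape, so $y\in V$.

(b) Suppose that $V\cap r\mathbb B$ is unbounded in $Y$. For $j\ge1$ choose $w_j\in V\cap r\mathbb B$ with $|w_j|$ so large that $\varepsilon_j=j/|w_j|$ satisfies $\varepsilon_j\le2^{-j}$ and $r\varepsilon_j\le1/j!$. The vectors $u_j=\varepsilon_jw_j$ fulfil
$$|u_j|=j,\qquad\|u_j\|\le1/j!.\tag{3}$$
Thus $J\theta=\sum_j\theta_ju_j$ defines a continuous operator $J:\ell_\infty\to E^*$.

If the range of $J$ were contained in $Y$, the closed graph theorem would make $J:\ell_\infty\to Y$ continuous, contrary to $|u_j|=j$. Since $[0,1]^{\mathbb N}$ spans $\ell_\infty$, there is $\theta\in[0,1]^{\mathbb N}$ with $J\theta\notin Y$. Define
$$\gamma(t)=\sum_{j\ge1}t^j\theta_ju_j.$$
This curve is entire by (3), and $\gamma(1)\notin Y$. For $t\in[0,1)$ the series converges in $Y$, because $\sum_j jt^j<\infty$. Its partial sums are convex combinations of $0$ and the points $w_j$. Hence $\gamma(t)\in V$ by (a). □

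The next proof combines Baire's theorem with the Krein–Šmulian theorem, a pattern familiar from [1]. Coverings of a boundary by countably many weak\* compact convex sets are used in [9]. Here we cover the part of a convex set that is visible from an outside point.

**Theorem 3.2** *If $W$ is not weak\* closed, then at least one of the following holds:*

*(I) an affine curve escapes from $W$;*

*(II) an entire curve $\gamma$ with $\gamma(1)\notin aff(W)$ escapes from $W$.*

**Proof.** Assume that neither (I) nor (II) holds. Fix $r>0$ and put $M=W\cap r\mathbb B$. By the Krein–Šmulian theorem it is enough to prove that $M$ is weak\* closed.

By Lemma 3.1 with $V=W$, the convex set $M$ is closed in $Y$ and $M\subseteq cD$ for some $c>0$. Suppose that there is $y\in cl(M)\setminus M$. Since $cD$ is weak\* closed, $y\in Y$ and $|y|\le c$.

For $w\in M$ define
$$s(w)=\max\{s\in[0,1]:w+s(y-w)\in M\},\qquad\pi(w)=w+s(w)(y-w).$$
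The maximum exists because $M$ is closed in $Y$, and $s(w)<1$ because $y\notin M$. By maximality, $s(\pi(w))=0$. For $\tau\in(0,1]$, convexity gives
$$\{w\in M:s(w)\ge\tau\}=\{w\in M:w+\tau(y-w)\in M\},\tag{4}$$
and this set is closed in $Y$. Therefore
$$G=\{w\in M:s(w)=0\}$$
is a nonempty $G_\delta$ subset of the complete metric space $(M,|\cdot|)$. In particular, it is a Baire space.

The sets $W_n$ are closed in $Y$ and cover $G$. Hence there are $n\ge1$, $w_0\in G$ and $\delta>0$ such that
$$w\in G,\ |w-w_0|<\delta\quad\Longrightarrow\quad w\in W_n.\tag{5}$$
Choose $\tau\in(0,1)$ with $4c\tau<\delta$. By (4), the set $\{w\in M:s(w)<\tau\}$ is a neighbourhood of $w_0$ in $(M,|\cdot|)$. Since $|m-w_0|\le2c$ for all $m\in M$, there is a single $t\in(0,\tau]$ such that the points
$$w(m)=w_0+t(m-w_0)\in M$$
satisfy $s(w(m))<\tau$ for every $m\in M$. It follows that
$$|\pi(w(m))-w_0|\le2c\tau+2ct<\delta.$$
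By (5),
$$\pi(w(m))\in W_n\cap r\mathbb B\qquad\text{for all }m\in M.\tag{6}$$

Take a net $(m_i)$ in $M$ which converges weak\* to $y$. Passing to a subnet, we may assume that $s(w(m_i))\to\bar s\in[0,\tau]$. Then $\pi(w(m_i))$ converges weak\* to
$$w_0+\big(t+\bar s(1-t)\big)(y-w_0).$$
By (6), this point belongs to the weak\* compact set $W_n\cap r\mathbb B\subseteq M$. Thus $s(w_0)\ge t>0$, which contradicts $w_0\in G$. □

For convex sets lying between $W$ and its affine hull we obtain a weaker conclusion.

**Proposition 3.3** *Let $V$ be convex with $W\subseteq V\subseteq aff(W)$. If no entire curve escapes from $V$, then $V$ is norm closed in $E^*$.*

**Proof.** Let $y$ lie in the norm closure of $V$ and choose $y_j\in V$ with $\|y_j-y\|\le1/j!$ for $j\ge0$. By Lemma 3.1, $V$ is closed in $Y$ and $(y_j)$ is bounded in $Y$. The curve
$$\gamma(t)=y_0+\sum_{j\ge1}t^j(y_j-y_{j-1})$$
is entire and $\gamma(1)=y$. For $t\in[0,1)$ we have $\gamma(t)=\sum_{j\ge0}(1-t)t^jy_j$. This convex series converges in $Y$, so its sum lies in $V$. Since $\gamma$ does not escape, $y\in V$. □

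## 4 A one-parameter formulation for $(CCCQ)$

We can now state the main result of the paper.

**Theorem 4.1** *For every constraint system on a Banach space $X$, the following statements are equivalent:*

*(i) $(CCCQ)$ holds;*

*(ii) $(DA)$ holds and $d$ does not drop along any entire curve in $X^*$;*

*(iii) $(DA)$ holds, $d$ does not drop along any affine curve in $X^*$, and $B_P\subseteq B_D-B_D$;*

*(iv) whenever $p,q\in X^*$ and $\alpha,\beta\in\mathbb R$ are such that $\langle q,x\rangle-\beta\ge1$ on $A$ and the problem*
$$(FP)\quad\inf_{x\in A}\frac{\langle p,x\rangle-\alpha}{\langle q,x\rangle-\beta}$$
*has finite value, the problem*
$$(FD)\quad\sup\big\{t\in\mathbb R:\ \exists\lambda\in S^*\ \forall x\in C\quad\langle p-tq,x\rangle+\lambda g(x)\ge\alpha-t\beta\big\}$$
*is feasible and attains its supremum.*

The problem $(FD)$ is the usual parametric dual of fractional programming (cf. [19]). None of (ii), (iii) and (iv) requires a primal and a dual value to coincide.

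**Proof.** "(i) $\Rightarrow$ (ii), (iii)" By Theorem 2.2, $(DA)$ holds and $d=v$. Hence $B_P=B_D$, and (2) follows from the upper semicontinuity of $v$.

"(ii) $\Rightarrow$ (i)" By Proposition 2.3 (c) and (d), $H=hyp(d)$ and no entire curve escapes from $H$. By Proposition 2.3 (a), Theorem 3.2 applies to $H$. Hence $H$ is weak\* closed.

"(iii) $\Rightarrow$ (i)" In the same way, no affine curve escapes from $H$, which excludes alternative (I). If an entire curve $\gamma$ escapes from $H$, then by (1) and Proposition 2.3 (b),
$$\gamma(1)\in cl(H)\subseteq B_P\times\mathbb R\subseteq aff(H).$$
This excludes (II), so $H$ is weak\* closed.

"(i) $\Rightarrow$ (iv)" Write $y=(p,\alpha)$ and $w=(q,\beta)$. A number $t$ is feasible for $(FD)$ exactly when $y-tw\in H$. By (1), it is a lower bound for $(FP)$ exactly when $y-tw\in cl(H)$. If $H$ is weak\* closed, the value of $(FP)$ is therefore the largest feasible $t$.

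"(iv) $\Rightarrow$ (i)" The element $e=(0,-1)\in H$ represents the constant denominator $1$. For $y\in cl(H)$ and any admissible denominator, the value of $(FP)$ is nonnegative and finite. Taking $w=e$, we get $y-te\in H$ for some $t$. Thus $cl(H)\subseteq lin(H)=aff(H)$, which excludes (II).

Suppose next that $(1-t)b+ty\in H$ for all $t\in[0,1)$. Then $b\in H$, $y\in cl(H)$ and, since $H$ is a cone, $y+\varepsilon b\in H$ for all $\varepsilon>0$. The denominator $w=b+e\in H$ is admissible, and $y+\varepsilon w\in H$ for all $\varepsilon>0$. So every negative number is feasible for $(FD)$, and the attained optimal value $\bar t$ is nonnegative. Consequently
$$y=(y-\bar tw)+\bar tw\in H.$$
This excludes (I), and Theorem 3.2 yields (i). □

**Remark 1.** Given any positive numbers $\delta_j$, the bound $1/j!$ in (3) can be replaced by $\min\{\delta_j,1/j!\}$. In (ii) it is therefore enough to test curves whose coefficients satisfy $\|c_j\|\le\delta_j$ for $j\ge2$.

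**Remark 2.** If $(DA)$ holds and $B_D=B_P$, the equality $d(p)=v(p)$ in Theorem 2.2 has to be checked only for $p\in B_P\setminus icr(B_P)$. To see this, let $p(\cdot)$ be affine and let the right-hand side of (2) exceed $-\infty$. That side is at most $v(p(1))$, so $p(1)\in B_P$. If $p(1)\notin icr(B_P)$, then (2) follows from $d(p(1))=v(p(1))$. Otherwise $d(p(\cdot))$ is finite and concave near $t=1$, hence continuous there. Thus (iii) holds.

In several standard situations the inclusion in (iii) is automatic.

**Corollary 4.2** *Assume one of the following:*

*(a) $C\subseteq C_0+N$, where $C_0$ is bounded and $N$ is a normal closed convex cone;*

*(b) $C=X$, $S$ is normal and $g(x)=Lx-b$, where $L$ is continuous and linear with closed range;*

*(c) $X$ is reflexive, $B_P-B_P$ is norm closed, and $d(p)$ is finite whenever $(P^p)$ has an optimal solution.*

*Then $(CCCQ)$ holds if and only if $(DA)$ holds and $d$ does not drop along any affine curve.*

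**Proof.** In each case we verify that $B_P\subseteq B_D-B_D$.

(a) The multiplier $\lambda=0$ shows that $N^*\subseteq B_D$. By Krein's theorem, $B_D-B_D=X^*$.

(b) Here $B_D=-L^*(S^*)$. Krein's theorem and the closed range theorem give $B_D-B_D=L^*(Z^*)=(\ker L)^\perp$. This space contains $B_P$, because $A+\ker L=A$.

(c) Put $h(q)=\|q\|^2+\sigma_A(-q)$. This convex function has domain $B_P$, is bounded below and has weak\* compact sublevel sets. On the Banach space $R=B_P-B_P$, the function
$$\theta(p)=\min\{h(q_1)+h(q_2):q_1-q_2=p\}$$
is therefore finite, convex and lower semicontinuous, hence continuous.

Fix $p\in R$ and a minimizing pair $(q_1,q_2)$. By the Hahn–Banach theorem and reflexivity, some $x\in X$ represents a subgradient of $\theta$ at $p$. For $q\in B_P$,
$$h(q)+h(q_2)\ge\theta(q-q_2)\ge h(q_1)+h(q_2)+\langle q-q_1,x\rangle.$$
Thus $x\in\partial h(q_1)$, and similarly $-x\in\partial h(q_2)$. Since $\|\cdot\|^2$ is continuous, the subdifferential sum rule shows that $\sigma_A$ has subgradients at $-q_1$ and $-q_2$. These are optimal solutions of $(P^{q_1})$ and $(P^{q_2})$. Hence $q_1,q_2\in B_D$ and $p\in B_D-B_D$. □

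Case (a) covers every problem in a Banach lattice whose geometric constraint includes $x\ge0$.

Without $(DA)$, the curve condition still governs the duality gap, but only in reflexive spaces.

**Theorem 4.3** *A Banach space $X$ is reflexive if and only if, for every constraint system on $X$, the following are equivalent:*

*(i) $d(p)=v(p)$ for all $p\in X^*$;*

*(ii) $d$ does not drop along any entire curve.*

**Proof.** Statement (i) always implies (ii). Let $X$ be reflexive and assume (ii). By Propositions 2.3 and 3.3, the convex set $hyp(d)$ is norm closed, hence weak\* closed. It lies between $H$ and $cl(H)=hyp(v)$, so $d=v$.

Now let $X$ be nonreflexive and write $X=X_0\times\mathbb R$. By James' theorem there is $\ell\in X_0^*$ of norm one which does not attain its norm. Take $Z=\mathbb R$, $S=\mathbb R_+$ and
$$C=\{(u,s):\|u\|\le s\le1\},\qquad g(u,s)=s-\ell(u).$$
Then $A=\{0\}$, so $v=0$. Since $C$ is bounded, $d$ is finite and Lipschitz, and (ii) holds. For the objective $p(u,s)=-s$, the points $(u_k,1)\in C$ with $\ell(u_k)\to1$ show that $d(p)\le-1$. Thus (i) fails. □

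The next three examples show that none of the three requirements in Theorem 4.1 (iii) can be omitted, even in Hilbert spaces.

**Example 1** (the condition on lines). This is a variant of Duffin's classical example. Let $X=\mathbb R^2$, $Z=\mathbb R$, $S=\mathbb R_+$, $C=\mathbb R\times[-1,1]$ and $g(x)=\|x\|_2-x_1$. Then $A=\mathbb R_+\times\{0\}$, $B_P=\{p:p_1\ge0\}$ and $v=0$ on $B_P$.

For $p_1>0$, the multiplier $\lambda=\|p\|_2^2/(2p_1)$ satisfies $\|(p_1-\lambda,p_2)\|_2=\lambda$ and so gives the dual value $0$. For $p_1=0$, every $\lambda\ge0$ gives the value $-|p_2|$, as one sees by letting $x_1\to\infty$. Hence $(DA)$ holds and $B_D=B_P$, but $(CCCQ)$ fails.

**Example 2** (the condition on linear hulls). Let $X=Z=C=\ell_2$, $S=\{0\}$ and $g(x)=(x_n/n)_n$. Then $v=0$, while $d$ equals $0$ on the proper subspace $R=\{p:(np_n)_n\in\ell_2\}$ and $-\infty$ elsewhere. So $(DA)$ holds and $(CCCQ)$ fails.

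A polynomial curve which lies in $R$ on an interval has all its coefficients in $R$. Hence $d$ does not drop along any polynomial curve. This also shows that polynomial curves cannot replace entire curves in Theorem 4.1 (ii).

**Example 3** (dual attainment). Let $X=Z=\ell_2$, let $S$ be the nonnegative cone and put
$$C=\{x:|x_n|\le2\text{ for all }n\},\qquad g(x)=\big(2^{-n}(x_1-x_n-1)\big)_n.$$
The set $A$ contains all $x\in\ell_2$ with $\sup_n|x_n|\le1/2$, so $B_P\subseteq\ell_1$. The multiplier $\lambda=0$ gives $\ell_1\subseteq B_D$. Thus $B_P=B_D=\ell_1$. Being finite and concave on this subspace and $-\infty$ elsewhere, $d$ does not drop along any affine curve.

Take $p=-e_1$. Every feasible $x$ satisfies $x_1\le1+\lim_nx_n=1$, and $e_1\in A$. Hence $v(p)=-1$. On the other hand, the points $x^k=2(e_1+\dots+e_k)\in C$ satisfy $g(x^k)\to(-2^{-n})_n\in-S$. Hence $d(p)=-2$, attained at $\lambda=0$.

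So there is a finite gap at an objective for which both problems have optimal solutions. By Theorem 4.1, dual attainment must fail at some other objective in $\ell_1$.

**Remark 3.** The Banach space hypotheses in Theorem 4.1 matter. Let $c_{00}$ denote the space of finitely supported sequences.

First take $X=c_{00}$ with the $\ell_2$ norm, $C=\mathbb B$ and a unit vector $u\in\ell_2\setminus c_{00}$. Let $g$ be the orthogonal projection onto $Z=u^\perp$ and let $S=\{0\}$. Then $v=0$ and $d(p)=\max_{\lambda\perp u}(-\|p+\lambda\|)=-|\langle p,u\rangle|$. Statements (ii) and (iii) hold, but strong duality fails at $p=u$.

Next take $X=C=\ell_2$, the Fréchet space $Z=\mathbb R^{\mathbb N}$, $S=\{0\}$ and $g(x)=x$. Then $v=0$, while $d$ equals $0$ on $c_{00}$ and $-\infty$ elsewhere. An entire curve lying in $c_{00}$ on an interval lies in one finite-dimensional coordinate subspace for uncountably many $t$, and hence for all $t$. Thus (ii) holds, but strong duality fails outside $c_{00}$.

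## 5 Consequences for conjugate duality

Let $X$ and $U$ be Banach spaces. Let $\Phi:X\times U\to\mathbb R\cup\{+\infty\}$ be a convex and lower semicontinuous perturbation function such that $\Phi(\cdot,0)$ is proper. For $p\in X^*$ consider
$$(P_\Phi^p)\quad\inf_{x\in X}\{\Phi(x,0)+\langle p,x\rangle\},\qquad\qquad(D_\Phi^p)\quad\sup_{u^*\in U^*}\{-\Phi^*(-p,u^*)\}.$$
In the next theorem, $v$, $d$, $B_P$, $B_D$ and $(DA)$ refer to this pair of problems.

**Theorem 5.1**

*(a) The following are equivalent:*

- *strong duality holds for every $p\in X^*$;*
- *$(DA)$ holds and $d$ does not drop along any entire curve;*
- *$(DA)$ holds, $d$ does not drop along any affine curve, and $B_P\subseteq aff(B_D)$.*

*(b) If $X$ is reflexive, then $d=v$ if and only if $d$ does not drop along any entire curve.*

**Proof.** All the conditions are necessary, since $v$ is weak\* upper semicontinuous. For sufficiency put
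$$H_\Phi=\{(p,\alpha):\Phi^*(-p,u^*)\le-\alpha\text{ for some }u^*\in U^*\}.$$
This is a projection of a nonempty weak\* closed convex set. As in Proposition 2.3,
$$H_\Phi\subseteq hyp(d)\subseteq aff(H_\Phi)=aff(B_D)\times\mathbb R,$$
the sets $H_\Phi$ and $hyp(d)$ have the same closure, and they coincide under $(DA)$.

The convex function $p\mapsto-d(-p)=\inf_{u^*}\Phi^*(p,u^*)$ has the proper conjugate $\Phi^{**}(\cdot,0)=\Phi(\cdot,0)$ on $X$. By the biconjugation theorem, its weak\* lower semicontinuous envelope is $(\Phi(\cdot,0))^*$. Therefore $cl(H_\Phi)=hyp(v)$.

Under either of the last two conditions in (a), both alternatives of Theorem 3.2 are excluded for $H_\Phi$, exactly as in the proof of Theorem 4.1. Thus $H_\Phi=hyp(v)$, which is strong duality for every $p$.

In (b), Proposition 3.3 shows that $hyp(d)$ is norm closed. By reflexivity it is weak\* closed, so it equals $hyp(v)$. □

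For a proper, convex and lower semicontinuous objective $f$ which is finite somewhere on $A$, Theorem 5.1 applies to the Lagrange, Fenchel and Fenchel–Lagrange perturbation functions of [5].

It also applies to $\Phi(x,u)=f_1(x+u)+f_2(x)$, where $f_1$ and $f_2$ are proper, convex and lower semicontinuous with intersecting domains. In this case $d(p)=-(f_1^*\Box f_2^*)(-p)$ and $-H_\Phi=epi(f_1^*)+epi(f_2^*)$. The condition of Burachik and Jeyakumar (cf. [6]), that this sum be weak\* closed, therefore holds exactly when $f_1^*\Box f_2^*$ is exact everywhere and lower semicontinuous along every entire curve.

We close with a one-parameter version of Theorem 4.5 in [5].

**Corollary 5.2** *Let $X$ be reflexive and let $f:X\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous and finite somewhere on $A$. Assume that $f^*\Box\delta_A^*$ is exact at $0$ and lower semicontinuous along every entire curve. Assume also that the constraint system satisfies one of (ii), (iii) and (iv) in Theorem 4.1. Then strong duality holds between $\inf_{x\in A}f(x)$ and each of its Lagrange, Fenchel and Fenchel–Lagrange duals.*

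**Proof.** Theorem 5.1 (b), applied to $\Phi(x,u)=f(x+u)+\delta_A(x)$, gives $f^*\Box\delta_A^*=(f+\delta_A)^*$. So this function is weak\* lower semicontinuous, and it is exact at $0$ by assumption. Theorem 4.1 gives $(CCCQ)$. These are the hypotheses of Theorem 4.5 in [5], whose conclusion is the assertion. □

## 6 Conclusions

In Banach spaces, every failure of $(CCCQ)$ is visible along one curve of dual certificates. The curve can be chosen either as a segment or as an entire curve ending outside the linear hull of all certificates. The zero duality gap requirement in the theorem of Boţ and Wanka can therefore be replaced by a one-parameter condition on the dual values, and the same holds for convex lower semicontinuous perturbation functions. Dual attainment remains part of each formulation. The examples show that it cannot be omitted and that polynomial curves do not suffice in general.

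## References

[1] H. Attouch and H. Brézis, *Duality for the sum of convex functions in general Banach spaces*, in: "Aspects of Mathematics and its Applications", North-Holland, Amsterdam, 125–133, 1986.

[2] H. H. Bauschke and J. M. Borwein, *Conical open mapping theorems and regularity*, Proceedings of the Centre for Mathematics and its Applications, Australian National University, 36, 1–10, 1999.

[3] R. I. Boţ, *Conjugate duality in convex optimization*, Springer, Berlin, 2010.

[4] R. I. Boţ, S. M. Grad and G. Wanka, *On strong and total Lagrange duality for convex optimization problems*, Journal of Mathematical Analysis and Applications, 337, 1315–1325, 2008.

[5] R. I. Boţ and G. Wanka, *An alternative formulation for a new closed cone constraint qualification*, Preprint 2004-20, Technische Universität Chemnitz; Nonlinear Analysis, 64, 1367–1381, 2006. Statement numbers refer to the preprint.

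[6] R. S. Burachik and V. Jeyakumar, *A dual condition for the convex subdifferential sum formula with applications*, Journal of Convex Analysis, 12, 279–290, 2005.

[7] R. S. Burachik, V. Jeyakumar and Z. Y. Wu, *Necessary and sufficient conditions for stable conjugate duality*, Nonlinear Analysis, 64, 1998–2006, 2006.

[8] D. H. Fang, C. Li and K. F. Ng, *Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming*, SIAM Journal on Optimization, 20, 1311–1332, 2009.

[9] V. P. Fonf and J. Lindenstrauss, *Boundaries and generation of convex sets*, Israel Journal of Mathematics, 136, 157–172, 2003.

[10] G. Jameson, *Ordered linear spaces*, Lecture Notes in Mathematics 141, Springer, Berlin, 1970.

[11] V. Jeyakumar, *Constraint qualifications characterizing Lagrangian duality in convex optimization*, Journal of Optimization Theory and Applications, 136, 31–41, 2008.

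[12] V. Jeyakumar, N. Dinh and G. M. Lee, *A new closed cone constraint qualification for convex optimization*, Applied Mathematics Report AMR04/8, University of New South Wales, 2004.

[13] V. Jeyakumar and G. Y. Li, *Stable zero duality gaps in convex programming: complete dual characterisations with applications to semidefinite programs*, Journal of Mathematical Analysis and Applications, 360, 156–167, 2009.

[14] P. D. Khanh, V. V. H. Khoa and T. H. Mo, *Algebraic Farkas lemma and strong duality for perturbed conic linear programming*, arXiv:2601.10390, 2026.

[15] C. Li, K. F. Ng and T. K. Pong, *Constraint qualifications for convex inequality systems with applications in constrained optimization*, SIAM Journal on Optimization, 19, 163–187, 2008.

[16] M. Liu and G. Pataki, *Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming*, Mathematical Programming, 167, 435–480, 2018.

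[17] R. E. Megginson, *An introduction to Banach space theory*, Springer, New York, 1998.

[18] J. Milnor, *Singular points of complex hypersurfaces*, Princeton University Press, Princeton, 1968.

[19] S. Schaible, *Fractional programming. I, Duality*, Management Science, 22, 858–867, 1976.
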